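\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Shr}{Shrink}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Rep}{Rep}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Hb}{\mathcal H}
\newcommand{\M}{\mathsf M}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Optimal Risk of Low-rank Multitask Regression,\\ Attained by an Iterated Spectral Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can many small regression problems gain from a shared linear representation, and can an efficient algorithm collect the whole gain? Existing answers hold up to constant or logarithmic factors. We answer both questions exactly in the high-dimensional limit where the sample size is proportional to the number of degrees of freedom. We work in the common mechanism regression model, which includes standard linear meta-learning, with balanced tasks and Gaussian features of unknown Kronecker covariance. For every task spectrum and every positive noise level, and for ranks from one to full, the minimax prediction risk is given by the unique root of a scalar equation. An iterated spectral algorithm attains it without knowing the spectrum or the noise level, so there is no statistical--computational gap. The number of samples per task may grow arbitrarily slowly. When the rank is small relative to the dimension, we also find the exact optimal error for the shared representation and the sharp threshold at which it becomes learnable.
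\end{abstract}

\section{Introduction}

Many prediction problems come in large families whose members are each too small to be learned alone. A river gauge has a few dozen matching satellite images, but there are thousands of gauges. If the tasks depend on their inputs through the same few features, then their pooled data can reveal those features.

Gigi et al.\ \cite{gigi} formalized this as \emph{common mechanism regression} (CMR). Each of $I$ tasks has $T$ samples, each sample has $B$ bands and $P$ pixels, and all tasks share $R$ linear combinations of the bands. The case $P=1$ is now the standard model of linear meta-learning \cite{tjj,du}. There are about $R(P+B/I)$ degrees of freedom per task, and one hopes to learn with about that many samples. It was shown in \cite{gigi} that a spectral algorithm can estimate the shared part even when the individual tasks cannot be fitted. Later work found optimal rates for $P=1$ \cite{niu,cck}.

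Rates say little about the regime that motivates the model. When $T$ is comparable to $R(P+B/I)$, a rate bounds the error by an unspecified constant. It cannot tell a useless estimator from an almost perfect one, and both occur in this regime.

In this work we determine the optimal error itself. The best achievable test error is $1/\theta_*$, where
\begin{equation}\label{main}
\sigma^2\theta_*+D(\theta_*)=1 .
\end{equation}
Here $\sigma^2$ is the noise variance and $D$ is an explicit function determined by the spectrum of the tasks. We introduce \emph{iterated CMR} (ICMR), which repeats the spectral step of \cite{gigi} on residuals that are orthonormalized within each task. We prove that its error approaches $1/\theta_*$ geometrically fast, and that no estimator does better.

For a low-rank model with a flat spectrum and signal variance $\lambda$, two sharp thresholds follow. The shared subspace can be estimated better than chance exactly when $IT^2>(1+\sigma^2/\lambda)^2R^2BP$. As $\sigma\to0$, the prediction error vanishes above $T=R(P+B/I)$ and stays bounded away from zero below it.

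\subsection{Notations}
We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\mathrm{eigv}_R$ for the $R$ leading eigenvectors. We set
\[
n=IP,\qquad d=\min(B,n),\qquad \tau=R/(IT).
\]
A $B\times n$ matrix $M$ has one $B\times P$ block $M_i$ per task, and
\[
\ip M{M'}=\tfrac1R\tr(M^TM'),\qquad |M|^2=\ip MM,\qquad \ip M{M'}_i=\tfrac IR\tr(M_i^TM_i').
\]
The first two notations also apply to vectors and to matrices of other sizes. We say that $x_i\to x$ \emph{on average} if the mean absolute value of $x_i-x$ over the tasks tends to zero in probability. If $Y=\sum_{j\le d}s_ju_jv_j^T$ is a singular value decomposition, with $s_1\ge\dots\ge s_d$, then $g(Y)=\sum_jg(s_j)u_jv_j^T$.

\section{Related work}

{\bf Multitask Learning}: Moment methods, empirical risk minimization and first-order methods for shared linear representations are analyzed in \cite{gigi,tjj,du,thek,ding}. Niu et al.\ \cite{niu} found the optimal subspace rate, up to logarithms, for $P=1$ and well-conditioned tasks. Cai, Chakraborty and Kpotufe \cite{cck} obtained sharp rates for ill-conditioned tasks. These results are non-asymptotic, and several allow non-Gaussian features, but none identifies the limiting risk. Precise asymptotics are known for particular estimators, such as generalized ridge regression on a new task \cite{jin}. To our knowledge the optimal risk with a growing number of tasks was not known.

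{\bf Matrix Sensing}: The case $I=1$ is Gaussian matrix sensing. Its Bayes risk was predicted by physics methods in \cite{schulke,erba}. Xu et al.\ \cite{xu} proved a variational formula for a class of priors with rank proportional to the dimension. Message passing with singular value shrinkage was observed to be optimal or nearly so in examples \cite{romanov,erba}. These are the closest works to ours. They treat one dense design, whereas ours has up to order $B$ independent blocks with few rows each. They also do not exclude several fixed points, which would signal a computational gap. We prove uniqueness for every spectrum.

{\bf Matrix Denoising}: Our shrinkage step is Stein's rule followed by isotonic regression, an idea that is also due to Stein \cite{stein}. We add a constraint on the nuclear norm. The limiting shrinker is known at low rank \cite{gd} and at proportional rank \cite{troiani,pm}, as are the corresponding error formulas. We derive them again because we need stability under dependent perturbations.

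{\bf Message Passing}: ICMR is a form of approximate message passing \cite{bm,bmn}, and we analyze it by Bolthausen's Gaussian conditioning \cite{bolt}. Deducing optimality from an algorithm by integrating its error is the area argument of \cite{mmu,dm}.

\section{Iterated Common Mechanism Regression (ICMR)}

The data are features $X_{it}\in\mathbb R^{B\times P}$ and labels
\[
y_{it}=\tr(W^TX_{it}V_i)+\sigma\xi_{it},\qquad i\le I,\ t\le T,
\]
where $W\in\mathbb R^{B\times R}$ is shared, $V_i\in\mathbb R^{P\times R}$ is local, and $R\le d$. The features have band covariance $\Gamma$ and pixel covariance $\Delta_i$. The excess prediction error of coefficient matrices $\hat C_i$ is
\[
\Risk(\hat C)=\frac1I\sum_i\big\|\Gamma^{1/2}(\hat C_i-WV_i^T)\Delta_i^{1/2}\big\|_F^2 .
\]
We judge an estimate $\hat W\in\mathbb R^{B\times R}$ by its representation error $\Rep(\hat W)$, the smallest risk of any coefficients of the form $\hat W\hat V_i^T$. The whitened coefficients form a $B\times n$ matrix $S$ of rank at most $R$:
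\[
S_i=\sqrt{R/I}\;\Gamma^{1/2}WV_i^T\Delta_i^{1/2},\qquad \Omega=SS^T .
\]
In these coordinates the risk is the squared distance to $S$ in the norm $|\cdot|$.

The algorithm uses one spectral map. Given $Y=\sum_js_ju_jv_j^T$, let
\begin{equation}\label{z}
z_j=s_j-\frac{\tau|B-n|}{s_j}-\tau\sum_{l\ne j}\Big(\frac1{s_j-s_l}+\frac1{s_j+s_l}\Big).
\end{equation}
Let $\hat\eta$ be the Euclidean projection of $z$ onto
\[
\mathcal K(Y)=\Big\{\eta:\ \eta_1\ge\dots\ge\eta_d\ge0,\ \ \textstyle\sum_j\eta_j\le2\sum_{j\le R}s_j\Big\},
\]
and put $\Shr(Y)=\sum_j\hat\eta_ju_jv_j^T$. Tied or zero singular values are first separated by a negligible perturbation.

A vanishing fraction of each task's samples is reserved for the covariance estimates $\hat\Gamma,\hat\Delta_i$, given in closed form in Section A.1. In Algorithm 1, $T$ counts the remaining samples.

\begin{center}
{\bf Algorithm 1: ICMR}\\[1mm]
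\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
\emph{Whitening}: & $\hat K_{it}\leftarrow\hat\Gamma^{-1/2}X_{it}\hat\Delta_i^{-1/2}$\\
\emph{Initialization}: & $\hat S^0\leftarrow0,\quad\hat\theta_{-1}\leftarrow0,\quad1/\hat\theta_0\leftarrow\frac1{IT}\sum_{i,t}y_{it}^2$\\
For $k=0,1,\dots$ &\\
\quad\emph{Residuals}: & $\rho_{it}^k\leftarrow y_{it}-\sqrt{I/R}\,\tr(\hat K_{it}^T\hat S_i^k)$\\
\quad\emph{Gram--Schmidt}: & $o_i^k\leftarrow$ normalized part of $\rho_i^k$ orthogonal to $o_i^0,\dots,o_i^{k-1}$\\
\quad\emph{Cross correlation}: & $Z_i^k\leftarrow\sqrt\tau\sum_to_{it}^k\hat K_{it}$\\
\quad\emph{Pooling}: & $Y^k\leftarrow\hat\theta_k^{-1/2}\big(\hat\theta_k\hat S^k+\sum_{j\le k}(\hat\theta_j-\hat\theta_{j-1})^{1/2}Z^j\big)$\\
\quad\emph{Shrinkage}: & $\hat S^{k+1}\leftarrow\hat\theta_k^{-1/2}\Shr(Y^k)$\\
\quad\emph{Error level}: & $1/\hat\theta_{k+1}\leftarrow\min\{1/\hat\theta_k,\ 1/\hat\theta_0-|\hat S^{k+1}|^2\}$\\
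\hline
\end{tabular}
\end{center}

If the orthogonal part of $\rho_i^k$ is zero, a fixed rule chooses a unit vector $o_i^k$ orthogonal to the earlier ones. If the last minimum is not positive, we keep $\hat\theta_{k+1}=\hat\theta_k$. After $k$ rounds the outputs are
\[
\hat C_i^k=\sqrt{I/R}\;\hat\Gamma^{-1/2}\hat S_i^k\hat\Delta_i^{-1/2},\qquad
\hat W^k=\hat\Gamma^{-1/2}\,\mathrm{eigv}_R\big(Y^{k-1}(Y^{k-1})^T\big).
\]
A round takes one pass over the data, one singular value decomposition and one convex projection in $\mathbb R^d$. The only parameter is the rank bound $R$. The first estimate $\hat W^1$ is the estimate of \cite{gigi}, with labels normalized per task and both axes whitened.

\section{Theoretical Analysis of ICMR}

We consider a sequence of problems satisfying the following assumptions.
\begin{enumerate}[label={[A\arabic*]}]
\item \textbf{Matrix variate normal features}: $X_{it}=\Gamma^{1/2}K_{it}\Delta_i^{1/2}$. The entries of the $K_{it}$ and the $\xi_{it}$ are independent standard normals, and $\sigma>0$ is fixed. The positive definite matrices $\Gamma,\Delta_i$ are arbitrary.
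\item \textbf{Proportional sample size}: $T\to\infty$, and for some $\alpha,\beta\in(0,\infty)$ and $\kappa\in[0,1]$,
\[
\frac{RB}{IT}\to\alpha,\qquad\frac{RP}T\to\beta,\qquad\frac RB\to\kappa .
\]
\item \textbf{Balanced tasks}: $\|S\|_2\le L$ for a constant $L$, and there is a probability measure $\mu$ such that $\ip S{\Omega^{j-1}S}_i\to\int\lambda^j\,d\mu$ on average for every $j\ge1$.
\end{enumerate}

Assumption [A1] is the feature model of \cite{gigi}. In [A2], $\alpha$ and $\beta$ count shared and local parameters per sample. Nothing forces $T$ to grow as fast as $\log I$ or $\log B$. In [A3], $\mu$ is the limiting law of the top $R$ eigenvalues of $\Omega$. It may have mass at or near zero, so no condition number is assumed.

Balance means that most tasks draw on the spectrum in the same proportions. It holds for arbitrary fixed tasks of equal norm when $\Omega$ is $\lambda$ times a rank-$R$ projector. It also holds in probability when $S$ has bounded norm, a limiting spectrum and a right-rotation-invariant law (see Appendix A). This covers tasks whose whitened coefficient columns are drawn independently from an unknown centered Gaussian law.

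We now define $D$. For $x\le\sqrt{\alpha\beta}$ put $D_1(x)=x$ and $q(x)=0$. For $x>\sqrt{\alpha\beta}$ put
\[
D_1(x)=\alpha+\beta-\frac{\alpha\beta}x-\frac{(\alpha-\beta)^2x}{(x+\alpha)(x+\beta)},\qquad q(x)=\frac{x^2-\alpha\beta}{x(x+\alpha)} .
\]
Let $a=\min(\alpha,\beta)$ and $b=|\alpha-\beta|$. A \emph{noise matrix} $G$ is a $B\times n$ matrix with independent $N(0,\tau)$ entries. Let $p_\theta$ be the symmetrized limiting density of the singular values of $\sqrt\theta S+G$. This is the information-plus-noise law \cite{ds}, and it depends only on $\theta,\mu,\alpha,\beta,\kappa$. Set
\begin{equation}\label{D}
D(\theta)=\begin{cases}\displaystyle\int D_1(\theta\lambda)\,d\mu(\lambda),&\kappa=0,\\[3mm]
\displaystyle\frac a{\alpha\kappa}\Big[a+b-\int_{\mathbb R}\Big(\frac{b^2}{x^2}+\frac{4\pi^2a^2}3p_\theta(x)^2\Big)p_\theta(x)\,dx\Big],&\kappa>0.\end{cases}
\end{equation}

\begin{theorem}\label{t1}
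Under [A1]--[A3], $D$ is continuous and nondecreasing, and (\ref{main}) has a unique positive root $\theta_*$. Let $r_*=1/\theta_*-\sigma^2$.
\begin{enumerate}[label=(\alph*)]
\item Define $r_0=\int\lambda\,d\mu$, $\theta_k=1/(\sigma^2+r_k)$ and $r_{k+1}=D(\theta_k)/\theta_k$. For every fixed $k$, $\Risk(\hat C^k)\to r_k$ in probability, and
\[
0\le r_k-r_*\le r_0\Big(\frac{r_*}{r_*+\sigma^2}\Big)^k .
\]
\item Take any $\epsilon>0$ and any estimator $\hat C$, even one that knows $\sigma,\Gamma,\Delta_i$ and the singular values of $S$. There is a sequence of models satisfying [A3], with these singular values, along which $\mathbb P[\Risk(\hat C)\le r_*-\epsilon]\to0$.
\end{enumerate}
\end{theorem}

Thus one algorithm is asymptotically minimax for all spectra at once. The proof also shows that $r_*$ is the limiting Bayes risk when the singular vectors of $S$ are uniformly random. Our second result concerns the common mechanism itself.

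\begin{theorem}\label{t2}
Assume [A1]--[A3] with $\kappa=0$ and $I\to\infty$, and let $A(\theta)=\int\lambda\,(1-q(\theta\lambda))\,d\mu$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $k$, $\Rep(\hat W^{k+1})\le A(\theta_k)+o(1)$ in probability. Moreover $A(\theta_k)\to A(\theta_*)$.
\item For any estimator $\hat W$ there is a sequence of models satisfying [A3], with the same $\mu$, along which $\liminf\E\Rep(\hat W)\ge A(\theta_*)$.
\end{enumerate}
\end{theorem}

Consider the special case $\kappa=0$ and $\mu=\delta_\lambda$. Then $\Rep(\hat W)/\lambda$ is, up to $o(1)$, the mean squared sine of the principal angles between $\Gamma^{1/2}W$ and $\Gamma^{1/2}\hat W$. Its optimal value is $1-q(\theta_*\lambda)$. We always have $\theta_*\ge\theta_0$, with equality if $\theta_0\lambda\le\sqrt{\alpha\beta}$. So nontrivial recovery is possible if and only if
\[
\lim\frac{IT^2}{R^2BP}>\Big(1+\frac{\sigma^2}\lambda\Big)^2 .
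\]
For comparison, when $T\le P$ the noiseless bound of \cite{gigi} on the largest angle requires $IT^2$ to exceed an instance-dependent multiple of $R^4BP$.

In the same case $D$ increases to $\alpha+\beta=\lim R(P+B/I)/T$. If $\alpha+\beta<1$, then $r_*\sim\sigma^2(\alpha+\beta)/(1-\alpha-\beta)$ as $\sigma\to0$. If $\alpha+\beta>1$, then $\theta_*$ stays bounded and $r_*$ does not vanish.

The proof has three main ideas. First, the Gram--Schmidt phase extracts an exactly Gaussian, fresh noise matrix from the same data in every round. As a result $Y^k$ behaves like $\sqrt{\theta_k}S+G$, and no union bound over tasks is needed. Second, a posterior mean under Gaussian noise is a monotone map. This forces the singular values of $\sqrt\theta S+G$ to spread apart as $\theta$ grows, which makes $D$ monotone and the fixed point unique. Third, because the fixed point is unique, the errors of ICMR integrate to the full mutual information, and no room is left for a better estimator. Appendices A and B contain the proofs.

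\section{Numerical Evaluation}

Table 1 evaluates our formulas for $\kappa=0$, $\mu=\delta_1$, $\alpha=\beta$ and $\sigma^2=0.01$. The entries are limits, not simulations. Above the recovery threshold, $t=1/\theta_*$ solves $\alpha^2t^2+(1-2\alpha)t=\sigma^2$, and $A(\theta_*)=\alpha t$. A single spectral step already works down to the recovery threshold, but it can be far from optimal. With $25\%$ more samples than degrees of freedom, its risk is about seventeen times the optimum.

\begin{table}[h]
\centering
\caption{Limiting errors. The zero estimator has risk $1$.}
\begin{tabular}{lccccc}
\toprule
Samples per degree of freedom, $1/(2\alpha)$&$1/2$&$5/8$&$5/6$&$1$&$5/4$\\
\midrule
Risk after one round, $r_1$&1&0.963&0.845&0.755&0.645\\
Optimal risk, $r_*$&1&0.944&0.592&0.190&0.038\\
Optimal representation error, $A(\theta_*)$&1&0.763&0.361&0.100&0.019\\
\bottomrule
\end{tabular}
\end{table}

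\section{Summary and Future Work}

We found the exact optimal risk of low-rank multitask regression in the proportional regime, and showed that an iterated spectral algorithm attains it. The results are asymptotic, and they require Gaussian features, balanced tasks and $T\to\infty$. Tasks of unequal size or strength would need task-dependent weights. It also remains open to extend Theorem \ref{t2} to $\kappa>0$ and to treat classification losses.

\section*{Appendix A - Main theorem proof}

Limits of random quantities are in probability. A statement proved for every deterministic sequence of models also holds for independent random models that satisfy the hypotheses in probability, by passing to almost surely convergent subsequences.

By [A2], $\tau B\to\alpha$, $\tau n\to\beta$, $B\asymp n\to\infty$ and $RP\to\infty$. For a noise matrix, $\|G\|_2\to s_+=\sqrt\alpha+\sqrt\beta$, with Gaussian tails of variance $\tau$. We use the following definitions.
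\begin{itemize}
\item $Y'\simeq Y$ means that $Y'-Y=E_1+E_2$ with $\|E_1\|_2+|E_2|\to0$. No independence is required.
\item $\F$ is the set of odd $C^1$ functions with bounded derivative. If $\kappa=0$, they must also vanish on a neighborhood of $[-s_+,s_+]$.
\item $s(x)=\sqrt{(x+\alpha)(x+\beta)/x}$ for $x>\sqrt{\alpha\beta}$, and $s(x)=s_+$ otherwise.
\item The \emph{orbit prior} is the law of $OSO'$ for independent Haar orthogonal $O,O'$.
\end{itemize}
Under the orbit prior, $\ip S{\Omega^{j-1}S}_i$ has mean $\tr(\Omega^j)/R$. By the fourth moments of a Haar matrix, its variance is at most $C(I/R)^2P\|\Omega^j\|_F^2/n^2=O(1/(RP))$. So [A3] holds in probability.

The proof rests on four lemmas. The first removes the covariances.

\begin{lemma}\label{white}
The reserved samples determine orthogonal matrices $O,O_i$ and symmetric matrices $\Phi,\Psi_i$ such that $\hat K_{it}=\Phi\,OK_{it}O_i\,\Psi_i$ and $\|\Phi-\Id\|_2+\max_i\|\Psi_i-\Id\|_2\to0$.
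\end{lemma}

We condition on the reserved samples and rename $OK_{it}O_i$ and $OS_iO_i$ as $K_{it}$ and $S_i$. This preserves the labels, the law of the $K_{it}$ and [A3]. Writing $(\mathcal LM)_i=\Phi M_i\Psi_i$, we have $\Risk(\hat C^k)=|\mathcal L\hat S^k-S|^2$.

The second lemma says that spectral functions treat most tasks alike and are stable.

\begin{lemma}\label{avg}
Let $Y=\sqrt\theta S+G$ and $\tilde Y=\tilde\theta^{1/2}S+\tilde G$, where the noise matrices $G,\tilde G$ are fixed linear combinations of finitely many independent noise matrices. Let $g,\tilde g\in\F$ and $Y'\simeq Y$.
\begin{enumerate}[label=(\alph*)]
\item $|g(Y')-g(Y)|\to0$. If $\kappa=0$ and $\gamma>0$, at most $R+o(R)$ singular values of $Y'$ exceed $s_++\gamma$.
\item $\ip{g(Y)}{\tilde g(\tilde Y)}_i$ and $\ip{g(Y)}S_i$ converge on average to constants.
\item If $\kappa=0$, then $|g(Y)|^2\to\int g(s(\theta\lambda))^2d\mu$ and $|S^Tg(Y)|^2\to\int g(s(\theta\lambda))^2\lambda q(\theta\lambda)\,d\mu$.
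\end{enumerate}
\end{lemma}

The third lemma solves the denoising problem. Put $m(\theta)=D(\theta)/\theta$ and $m(0)=r_0$.

\begin{lemma}\label{den}
Let $\theta>0$ and $Y=\sqrt\theta S+G$. Let $\M_\theta(Y)$ be the posterior mean of $\sqrt\theta S$ under the orbit prior.
\begin{enumerate}[label=(\alph*)]
\item $\E|\M_\theta(Y)-\sqrt\theta S|^2\to D(\theta)$. The function $D$ is bounded and nondecreasing, and $m$ is nonincreasing. Hence both are locally Lipschitz on $(0,\infty)$.
\item For every $\delta>0$, some $g\in\F$ satisfies $\limsup\E|\M_\theta(Y)-g(Y)|^2\le\delta$.
\item If $Y'\simeq Y$, then $|\Shr(Y')-\M_\theta(Y)|\to0$.
\end{enumerate}
\end{lemma}

The fourth lemma tracks the algorithm. For the lower bound we allow side information $Y_h=\sqrt hS+G'$, where $G'$ is an independent noise matrix. In that case we add $\sqrt hY_h$ inside the bracket of the pooling phase, and replace the two factors $\hat\theta_k^{-1/2}$ by $(\hat\theta_k+h)^{-1/2}$. Algorithm 1 is the case $h=0$.

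\begin{lemma}\label{se}
Fix $h\ge0$. Let $1/\theta_0=\sigma^2+m(0)$ and $1/\theta_{k+1}=\sigma^2+m(\theta_k+h)$. For every $k$ there is a noise matrix $\bar G^k$ with $Y^k\simeq\sqrt{\theta_k+h}\,S+\bar G^k$, and $|\mathcal L\hat S^k-S|^2\to1/\theta_k-\sigma^2$.
\end{lemma}

\paragraph{Proof of Theorem \ref{t1}(a).}
By Lemma \ref{den}, $\sigma^2\theta+D(\theta)$ increases continuously and strictly from $0$ to $\infty$, so $\theta_*$ exists and is unique. Lemma \ref{se} gives $\Risk(\hat C^k)\to r_k$. Since $m$ is nonincreasing, $\theta_k\le\theta_*$ by induction. Therefore
\[
r_{k+1}=D(\theta_k)(\sigma^2+r_k)\le D(\theta_*)(\sigma^2+r_k),\qquad r_*=D(\theta_*)(\sigma^2+r_*).
\]
Subtracting gives the geometric bound. \qed

\paragraph{Proof of Theorem \ref{t1}(b).}
Draw $S$ from the orbit prior, and let the covariances be known. We project all estimates onto the ball $|\cdot|\le L$, which only lowers their loss. Let $M(u,h)$ be the Bayes risk given $Y_h$ and the first $\lfloor uT\rfloor$ samples of each task. We follow the path $(0,0)\to(1,0)\to(1,h_1)$ in the $(u,h)$ plane.

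\emph{Upper bounds along the path.} Put $w(\vartheta)=1/(\sigma^2+m(\vartheta))$, and define $\vartheta=\vartheta(u,h)$ by
\[
\vartheta=h+u\,w(\vartheta).
\]
On the first leg this reads $u=\sigma^2\vartheta+D(\vartheta)$. On the second it reads $h=\vartheta\,[1-1/(\sigma^2\vartheta+D(\vartheta))]$, with $\vartheta\ge\theta_*$. Both right sides are strictly increasing and locally Lipschitz. So $\vartheta$ is unique and parametrizes the path continuously.

With $\lfloor uT\rfloor$ samples, $m(\theta)$ becomes $m(u\theta)$. The recursion of Lemma \ref{se} is nondecreasing and bounded, so it converges to its unique fixed point. Hence
\begin{equation}\label{up}
\limsup M(u,h)\le m(\vartheta(u,h)).
\end{equation}

\emph{Information.} Let $\mathcal D$ be the data and $\mathcal I$ mutual information. The I-MMSE identity \cite{gsv} says that the derivative in $h$ of the information carried by $Y_h$ is $1/(2\tau)$ times the minimum mean squared Frobenius error. With Lemma \ref{den}(a), it gives
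\[
\tfrac2{IT}\,\mathcal I(S;Y_{h_1})\to\int_0^{h_1}m,\qquad\tfrac2{IT}\,\mathcal I(S;Y_{h_1}\mid\mathcal D)=\int_0^{h_1}M(1,h)\,dh .
\]
Now reveal the data one sample per task at a time. The conditional entropy of a new label is at most that of a Gaussian whose variance is the mean squared error of its Bayes prediction. The chain rule and the concavity of the logarithm give
\[
\tfrac2{IT}\,\mathcal I(S;\mathcal D)\le\int_0^1\log\big(1+M(u,0)/\sigma^2\big)\,du .
\]
Since $\mathcal I(S;Y_{h_1})\le\mathcal I(S;\mathcal D)+\mathcal I(S;Y_{h_1}\mid\mathcal D)$, we obtain
\begin{equation}\label{area}
\int_0^{h_1}m\le\int_0^1\log\big(1+M(u,0)/\sigma^2\big)\,du+\int_0^{h_1}M(1,h)\,dh+o(1).
\end{equation}

\emph{The bounds (\ref{up}) leave no slack.} Let $\phi(x)=x-1-\log x$. Using $\vartheta=h+uw$ and $w(\sigma^2+m)=1$, we find
\[
d\Big[\int_0^\vartheta m+u\,\phi(\sigma^2w)\Big]=\log\big(1+m(\vartheta)/\sigma^2\big)\,du+m(\vartheta)\,dh .
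\]
So replacing $M$ by $m(\vartheta)$ turns the right side of (\ref{area}) into $\int_0^{h_1+w}m+\phi(\sigma^2w)$, with $w$ evaluated at the end of the path. As $h_1\to\infty$ we have $m(h_1)\to0$ and $\sigma^2w\to1$. This expression therefore exceeds $\int_0^{h_1}m$ by an amount that tends to zero.

\emph{Conclusion.} Suppose that along a subsequence an estimator $\tilde S$ has loss at most $r_*-\epsilon$ with probability at least $\epsilon'>0$. The difference between the losses of $\tilde S$ and $\hat S^k$ depends on $S$ only through $\ip S{\tilde S-\hat S^k}$. For any fixed $h>0$, $Y_h$ estimates this number with variance $O(\tau/(Rh))\to0$. So we can select the better of the two estimates, up to $o(1)$. Letting $k\to\infty$ gives
\[
\limsup M(1,h)\le r_*-\epsilon\epsilon'\qquad\text{for all }h>0 .
\]
But $m(\vartheta(1,h))\to r_*$ as $h\to0$. We have thus improved (\ref{up}) by a fixed amount on a fixed interval of $h$. By the reverse Fatou lemma, this contradicts (\ref{area}) for large $h_1$.

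Hence $\mathbb P[\Risk\le r_*-\epsilon]\to0$ under the prior. As [A3] holds in probability, there are sets of prior probability tending to one on which it holds uniformly. Choose in each set a point where the conditional probability of this event is at most its mean over the set. \qed

\subsection*{A.1\quad Proof of Lemma \ref{white}}

Reserve $T_0=2\lceil T/\log T\rceil$ samples per task, and let $B_0=\lceil B^{1/4}\rceil$. Let $X_{it}^0$ consist of the first $B_0$ rows of $X_{it}$, and let $x_{it}$ be its first column. Let $c_i$ be the mean of $(X_{it})_{11}^2$ over $t\le T_0/2$. Define
\begin{gather*}
\hat\Gamma_0=\frac2{IT_0}\sum_i\sum_{T_0/2<t\le T_0}\frac{x_{it}x_{it}^T}{c_i},\qquad
\hat\Delta_i=\frac1{T_0B_0}\sum_{t\le T_0}(X_{it}^0)^T\hat\Gamma_0^{-1}X_{it}^0,\\
\hat\Gamma=\frac1{nT_0}\sum_i\sum_{t\le T_0}X_{it}\hat\Delta_i^{-1}X_{it}^T .
\end{gather*}
Moving a scalar between $\Gamma$ and the $\Delta_i$, assume $\Gamma_{11}=1$. Let $\Gamma_0$ be the leading $B_0\times B_0$ block of $\Gamma$. Note that $IT\gtrsim B$, $T\gtrsim P$, and $\log I+\log T=O(\log B)$.

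The matrix $\Gamma_0^{-1/2}\hat\Gamma_0\Gamma_0^{-1/2}$ is a weighted average of outer products of standard Gaussian vectors. The weights are normalized inverse chi-square variables. They are independent of the vectors and tend to $1$ in $L^2$. The expected squared Frobenius distance of this matrix from the mean weight times $\Id$ is $O(B_0^2/(IT_0))\to0$. So $\hat\Gamma_0=(1\pm o(1))\Gamma_0$ in the semidefinite order.

It follows that $\hat\Delta_i$ is $1\pm o(1)$ times the sample covariance of $T_0B_0$ independent $N(0,\Delta_i)$ vectors. Since $T_0B_0\gg P+\log I$, the standard bounds on Gaussian singular values give $\hat\Delta_i=(1\pm o(1))\Delta_i$ uniformly in $i$. In the same way $\hat\Gamma=(1\pm o(1))\Gamma$, because $nT_0\gg B$. Finally take the polar decompositions $\hat\Gamma^{-1/2}\Gamma^{1/2}=\Phi O$ and $\Delta_i^{1/2}\hat\Delta_i^{-1/2}=O_i\Psi_i$. \qed

\subsection*{A.2\quad Proof of Lemma \ref{avg}}

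\paragraph{Stability.}
For symmetric matrices $N,N'$ with eigenpairs $(\ell_j,x_j)$ and $(\ell_l',x_l')$,
\[
\|g(N)-g(N')\|_F^2=\sum_{j,l}\big(g(\ell_j)-g(\ell'_l)\big)^2(x_j^Tx_l')^2\le\mathrm{Lip}(g)^2\sum\big(x_j^T(N-N')x_l'\big)^2 .
\]
The last sum may be restricted to pairs with $g(\ell_j)\ne0$ or $g(\ell_l')\ne0$. Applying this to symmetric dilations gives, for odd $g$,
\begin{equation}\label{lip}
\|g(Y+E)-g(Y)\|_F^2\le\mathrm{Lip}(g)^2\min\big\{\|E\|_F^2,\ (\rank g(Y+E)+\rank g(Y))\,\|E\|_2^2\big\}.
\end{equation}
Both $g(Y)$ and $g(Y+E_1)$ have rank $O(R)$ with probability tending to one. For $\kappa>0$ this is trivial, and for $\kappa=0$ it follows from $s_{R+1}(Y)\le\|G\|_2$. Use the second bound in (\ref{lip}) for $E_1$ and the first for $E_2$. The count in (a) follows from $s_{R+j}(Y')\le\|G\|_2+\|E_1\|_2+s_j(E_2)$ and $\|E_2\|_F^2=o(R)$.

\paragraph{Polynomials.}
A \emph{word} is a $B\times n$ product $M_1M_2^TM_3\cdots$ whose factors are $S$ or the independent noise matrices. If $\kappa=0$ we require that $S$ occurs in it. We show that $\ip U{U'}_i$ converges on average for any words $U,U'$. Let $\Pi_i$ project onto the columns of task $i$, so that $\ip U{U'}_i=\frac IR\tr(\Pi_iU^TU')$.

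Expand $\E[U^TU']$ by Wick's formula. A pairing with $k$ pairs joins the indices into one open path and at most $k$ cycles, since each contraction creates at most one cycle. It contributes $\tau^k(S^TS)^j$ for some $j\ge0$, times one factor $B$, $n$ or $\tr\Omega^l$ per cycle. Each such factor converges when multiplied by $\tau$.

For $j\ge1$, the quantity $\frac IR\tr(\Pi_i(S^TS)^j)$ converges on average by [A3]. For $j=0$ it equals $n/R$, which converges if $\kappa>0$. If $\kappa=0$ and $j=0$, some cycle contains $S$, and $\frac nR\tau\tr\Omega^l\to\beta\int\lambda^ld\mu$. So the means converge on average. When $\kappa=0$, any further cycle containing $S$ contributes a factor $O(\tau R)\to0$. In that case the limit is the $\mu$-integral of a polynomial that does not depend on $\mu$.

For the variances, let $\Sigma=\sum_i\pm\Pi_i$ with independent uniform signs. Then $\sum_i\mathrm{Var}\tr(\Pi_iU^TU')$ is the mean over the signs of $\mathrm{Var}\tr(\Sigma U^TU')$. The gradient of the last trace in a noise matrix is a sum of boundedly many products. Each has rank $O(R)$ and an operator norm with bounded moments. The Gaussian Poincar\'e inequality gives
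\[
\frac1I\sum_i\mathrm{Var}\ip U{U'}_i\le\frac I{R^2}\cdot C\tau R=\frac CT\to0 .
\]

\paragraph{Approximation.}
Take a compact interval that contains all the relevant spectra with probability tending to one. Choose an odd polynomial $g_0$ whose derivative is within $\delta$ of $g'$ there. If $\kappa>0$, then $|g(Y)-g_0(Y)|\le C\delta$. If $\kappa=0$, then $g(G)=0$, and (\ref{lip}) applied to $g-g_0$ gives
\[
\big|g(Y)-\big(g_0(Y)-g_0(G)\big)\big|\le\delta\sqrt\theta L .
\]
In both cases $g(Y)$ is within $C\delta$ of a linear combination of words. By Cauchy--Schwarz, this changes the task inner products by $O(\delta)$ on average. Letting $\delta\to0$ proves (b).

For (c), note that a rank-one signal with squared singular value $\lambda$ is an instance of our setting, with $I=R=1$, $P=n$, $T=\lceil1/\tau\rceil$ and $\mu=\delta_\lambda$. The limits for words are linear in $\mu$, and the approximation error is uniform in $\lambda\le L^2$. So each limit in (c) is the $\mu$-average of its rank-one value. At rank one, the top singular value of $Y$ tends to $s(\theta\lambda)$ and the others are at most $s_++o(1)$. Above the threshold, the squared cosine between the top left singular vectors of $Y$ and $S$ tends to $q(\theta\lambda)$ \cite{bgn}. This proves (c). \qed

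\subsection*{A.3\quad Proof of Lemma \ref{den}}

The maps $\M_\theta$ and $g$ commute with left and right rotations. The expectations in the lemma are therefore the same for fixed $S$ and under the orbit prior.

\paragraph{Step 1: the posterior mean.}
By equivariance under sign changes, $\M_\theta$ maps diagonal matrices to diagonal matrices. So $\M_\theta(Y)=\sum_j\bar\eta_ju_jv_j^T$, where $\bar\eta$ depends on $(s_1,\dots,s_d)$. The Jacobian of $\M_\theta$ is the posterior covariance divided by $\tau$, which is positive semidefinite. Thus $\partial_j\bar\eta_j\ge0$, and $\ip{\M_\theta(Y)-\M_\theta(\tilde Y)}{Y-\tilde Y}\ge0$ for all $Y,\tilde Y$. Take $Y$ diagonal, and obtain $\tilde Y$ by swapping two entries or negating one. With the convexity of norms, this gives
\begin{equation}\label{mono}
\sqrt\theta L\ge\bar\eta_1\ge\dots\ge\bar\eta_d\ge0,\qquad\textstyle\sum_j\bar\eta_j\le\sqrt\theta\|S\|_*\le CR .
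\end{equation}

\paragraph{Step 2: the singular values spread apart.}
Let $\kappa>0$ and write $c=\sqrt\theta$. Under the orbit prior,
\[
\frac d{dc}\,\E\,s_j(cS+G)=\E\,u_j^TSv_j=\E\,\bar\eta_j/c .
\]
By (\ref{mono}), $\E s_j$ and $\E s_j-\E s_l$ for $j<l$ are nondecreasing in $\theta$. Let $F_\theta$ be the quantile function of the limiting singular value law. Passing to the limit shows that $F_{\theta'}-F_\theta$ is nonnegative and nondecreasing whenever $\theta'>\theta\ge0$.

At $\theta=0$ we have the Marchenko--Pastur singular value law. It has a bounded density, and its support avoids zero if $b>0$. Comparison with $F_0$ shows that the law at every $\theta$ has these two properties. Moreover,
\begin{equation}\label{spread}
\int\frac{b^2p_\theta}{x^2}=\int_0^1\frac{b^2}{F_\theta^2}\quad\text{and}\quad\int p_\theta^3=\int_0^1\frac1{(2F_\theta')^2}\quad\text{are nonincreasing in }\theta .
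\end{equation}

\paragraph{Step 3: the limiting shrinker.}
Write $p=p_\theta$, which equals $p_0$ if $\kappa=0$. Let $\Hb p(x)=\mathrm{p.v.}\int p(y)(x-y)^{-1}dy$, and for $x>0$ put
\[
\zeta(x)=x-b/x-2a\,\Hb p(x).
\]
If $\kappa>0$, let $\nu$ have density $2ap/(\alpha\kappa)$ on $(0,\infty)$; this is the limit of $\frac1R\sum_j\delta_{s_j}$. Let $\eta^*=\zeta$, which lies in $L^2(\nu)$ by Step 2.

If $\kappa=0$, let $\nu$ be the law of $s(\theta\lambda)$ under $\mu$, and let $\eta^*=\max(\zeta,0)$. The Marchenko--Pastur Stieltjes transform shows that $\zeta\le0$ on $(0,s_+]$, and that
\[
\eta^*(x)=x^{-1}\sqrt{(x^2-\alpha-\beta)^2-4\alpha\beta}\qquad\text{for }x>s_+ .
\]

For $\delta\le1$, call $g\in\F$ \emph{$\delta$-close} if it is within $\delta$ of $\eta^*$, in $L^2(\nu)$ when $\kappa>0$ and uniformly on $(0,\infty)$ when $\kappa=0$. Such functions exist for every $\delta$.

Now let $s_j$ and $z_j$ be computed from any $Y'\simeq Y$, and let $\mathbf g=(g(s_j))_j$. The symmetrized empirical law of the $s_j$ tends to $p$, with convergence of second moments. Also $|\mathbf g|^2\to\int g^2d\nu$, by Lemma \ref{avg} when $\kappa=0$. For every $\eta\in\mathbb R^d$,
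\begin{equation}\label{pair}
\sum_j\eta_jz_j=\sum_j\eta_js_j-\tau|B-n|\sum_j\frac{\eta_j}{s_j}-\tau\sum_{j<l}\Big(\frac{\eta_j-\eta_l}{s_j-s_l}+\frac{\eta_j+\eta_l}{s_j+s_l}\Big).
\end{equation}

We first claim that
\begin{equation}\label{smooth}
\ip{\mathbf g}z\to\int g\eta^*d\nu\qquad\text{for all }g\in\F .
\end{equation}
If $\kappa>0$, the quotients in (\ref{pair}) are bounded continuous functions of the singular values. The claim then follows from $\iint\frac{g(x)-g(y)}{x-y}p(x)p(y)\,dx\,dy=2\int g\,(\Hb p)\,p$.

If $\kappa=0$, suppose $g=0$ on $[0,s_++2\gamma]$, and let $J=\{j:s_j>s_++\gamma\}$. This set has at most $2R$ elements with probability tending to one. Pairs inside $J$ contribute $O(\tau R^2)=o(R)$ to (\ref{pair}), and pairs outside $J$ contribute nothing. The other terms equal $\sum_{j\in J}g(s_j)(\eta^*(s_j)+o(1))$, with a uniform error, because their denominators are at least $\gamma$. On the support of $g$, $\eta^*$ agrees with a member of $\F$. Lemma \ref{avg} and polarization now give (\ref{smooth}).

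Next let $g$ be $\delta$-close. We claim that, uniformly over $\eta_1\ge\dots\ge\eta_d\ge0$ with $\sum_j\eta_j\le CR$,
\begin{equation}\label{cone}
\ip\eta{z-\mathbf g}\le C'\delta(1+|\eta|)+o(1).
\end{equation}
All numerators in (\ref{pair}) are nonnegative. So the expression can only increase if each reciprocal $1/x$ is replaced by $\varphi_\epsilon(x)=x/(x^2+\epsilon^2)$. This kernel is odd, bounded and Lipschitz. Regrouping the terms gives
\[
\ip\eta z\le\frac1R\sum_j\eta_j\zeta_\epsilon(s_j)+o(1),\qquad\zeta_\epsilon(x)=x-b\,\varphi_\epsilon(x)-2a\,(\varphi_\epsilon*p)(x).
\]
If $\kappa>0$, the conjugate Poisson integrals $\varphi_\epsilon*p$ tend to $\Hb p$ in $L^2$ as $\epsilon\to0$. So $\zeta_\epsilon\to\eta^*$ in $L^2(\nu)$, and Cauchy--Schwarz gives (\ref{cone}).

If $\kappa=0$, they converge uniformly, because $p_0$ is H\"older continuous with compact support. So $\zeta_\epsilon\to\zeta$ uniformly away from zero. Near zero we drop the term $-b\varphi_\epsilon\le0$ and use $\Hb p(0)=0$. Thus $\zeta_\epsilon\le\eta^*+\delta$ on $(0,\infty)$ for small $\epsilon$, and (\ref{cone}) follows from $\sum_j\eta_j\le CR$.

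Put $Q(\eta)=2\ip\eta z-|\eta|^2=|\mathbf g|^2-|\eta-\mathbf g|^2+2\ip\eta{z-\mathbf g}$. By (\ref{smooth}) and (\ref{cone}), the same vectors $\eta$ satisfy
\begin{equation}\label{key}
\tfrac12|\eta-\mathbf g|^2\le Q(\mathbf g)-Q(\eta)+C''\delta+o(1),
\end{equation}
where $C''$ does not depend on $g$.

\paragraph{Step 4: proof of (b).}
Consider an equivariant map $f(Y)=\sum_j\eta_ju_jv_j^T$ at a diagonal $Y$. Its Jacobian multiplies the symmetric and antisymmetric $(j,l)$ directions by the two quotients in the last sum of (\ref{pair}). It multiplies the $|B-n|$ extra entries in row or column $j$ by $\eta_j/s_j$. Gaussian integration by parts therefore gives Stein's identity
\[
\E Q(\eta)=\theta|S|^2-\E|f(Y)-\sqrt\theta S|^2+\frac{2\tau}R\,\E\sum_j\partial_j\eta_j .
\]
The last term is nonnegative for $\bar\eta$ and is $o(1)$ for $\mathbf g$. Since $\M_\theta$ minimizes the squared error, $\E Q(\bar\eta)\ge\E Q(\mathbf g)-o(1)$.

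We may take expectations in (\ref{key}) with $Y'=Y$ and $\eta=\bar\eta$. Indeed, (\ref{mono}) and (\ref{pair}) bound $\ip{\bar\eta}{z-\mathbf g}$ above by $C_g\|Y\|_2$. They bound $\ip{\mathbf g}{z-\mathbf g}$ and $|\mathbf g|^2$ in absolute value by $C_g(1+\|Y\|_2^2)\rank g(Y)/R$. These quantities are bounded in $L^2$, because for $\kappa=0$ the rank exceeds $R$ with probability $e^{-\Omega(B)}$. We conclude that $\limsup\E|\bar\eta-\mathbf g|^2\le C\delta$ for every $\delta$-close $g$.

\paragraph{Step 5: proof of (a).}
If $\kappa=0$, the error $\theta|S|^2-\E|\bar\eta|^2$ tends to $\int[\theta\lambda-\eta^*(s(\theta\lambda))^2]\,d\mu$. For $x>\sqrt{\alpha\beta}$,
\[
x-\eta^*(s(x))^2=x-\frac{(x^2-\alpha\beta)^2}{x(x+\alpha)(x+\beta)}=\alpha+\beta-\frac{\alpha\beta}x-\frac{b^2}{s(x)^2}=D_1(x).
\]
Since $s$ is increasing there, $D_1$ is continuous, increasing and bounded.

If $\kappa>0$, estimating $\sqrt\theta S$ is the same as estimating $G$. The error is therefore
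\[
\E|G|^2-\E|Y-\M_\theta(Y)|^2\to\frac a{\alpha\kappa}\Big[a+b-\int\Big(\frac bx+2a\Hb p\Big)^2p\Big].
\]
For $p\in L^3$ we have $\int(\Hb p)^2p=\frac{\pi^2}3\int p^3$ \cite{voic}. When $b>0$ the cross term vanishes, since $2\int x^{-1}(\Hb p)\,p=-(\int p/x)^2=0$ by symmetry. This gives (\ref{D}). Then $D$ is bounded, and it is nondecreasing by (\ref{spread}).

In both cases $m$ is nonincreasing, because adding noise cannot lower a Bayes risk.

\paragraph{Step 6: proof of (c).}
The projection $\hat\eta$ maximizes $Q$ over $\mathcal K(Y')$. Also $\sum_{j\le R}s_j\le R(\|Y\|_2+\|E_1\|_2+|E_2|)=O(R)$, so (\ref{key}) applies to $\hat\eta$. It suffices to find, for each small $\delta$, a $\delta$-close $g$ with $\mathbb P[\mathbf g\in\mathcal K(Y')]\to1$. Then $|\Shr(Y')-g(Y')|^2\le C\delta+o(1)$, and Lemma \ref{avg}(a) and Step 4 finish the proof.

If $\kappa=0$, shift $\eta^*$ slightly to the right and mollify it. This gives a nondecreasing $g$ with $g(x)\le x$ for $x>0$. At most $2R$ entries of $\mathbf g$ are nonzero, so $\mathbf g\in\mathcal K(Y')$.

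If $\kappa>0$, Step 4 and (\ref{mono}) show that $\eta^*\circ F_\theta$ is an $L^2(0,1)$ limit of nondecreasing functions with values in $[0,\sqrt\theta L]$. So $\eta^*$ agrees $\nu$-almost everywhere with a bounded, nonnegative, nondecreasing function. Mollifying its odd extension gives a nondecreasing $\delta$-close $g$. Let $\ell=\lim\frac1R\sum_{j\le R}s_j$, which is positive. By (\ref{mono}) and Jensen's inequality, $\int\eta^*d\nu\le\lim\sqrt\theta\|S\|_*/R\le\ell$. Hence $\int g\,d\nu<2\ell$ for small $\delta$, as required. \qed

\subsection*{A.4\quad Proof of Lemma \ref{se}}

\paragraph{Fresh noise.}
Let $N_i$ be the $T\times(BP+1)$ standard Gaussian matrix with rows $(\mathrm{vec}\,K_{it},\xi_{it})$. Then $\rho_i^k=N_ie_i^k$, where
\[
e_i^k=\big(\sqrt{I/R}\ \mathrm{vec}(S-\mathcal L\hat S^k)_i,\ \sigma\big).
\]
Let $f_i^0,f_i^1,\dots$ be the Gram--Schmidt orthonormalization of $e_i^0,e_i^1,\dots$, with $f_i^k=0$ if $e_i^k$ lies in the span of its predecessors. By induction, $N_if_i^j$ lies in the span of $o_i^0,\dots,o_i^j$.

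We expose $Y_h$ first. In round $k$ we expose all the vectors $N_if_i^k$, and then all the vectors $N_i^To_i^k$. Each query direction is determined by what was exposed before it. So, given the past, the restrictions of the $N_i$ to the orthogonal complements of the earlier left and right directions are independent standard Gaussian matrices.

If $f_i^k\ne0$, the part of $N_if_i^k$ orthogonal to $o_i^0,\dots,o_i^{k-1}$ is thus $\chi_{ik}o_i^k$, where $\chi_{ik}^2$ is chi-square with $T-k$ degrees of freedom. The vector $N_i^To_i^k$ has component $\chi_{ik}$ along $f_i^k$, and component zero along $f_i^j$ for $j<k$. On the complement of these directions it is a fresh standard Gaussian vector, also when $f_i^k=0$. Filling in at most $k+1$ coordinates with auxiliary Gaussians, we obtain
\[
\E\big\|N_i^To_i^k-\sqrt Tf_i^k-g_i^k\big\|^2\le C_k ,
\]
where the $g_i^k$ are standard Gaussian vectors, independent over $i$ and $k$.

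Let $F^k$ and $G^k$ have blocks given by the first $BP$ coordinates of $\sqrt{R/I}\,f_i^k$ and $\sqrt\tau\,g_i^k$. The $G^k$ are independent noise matrices, independent of $G'$, and $|F^k|\le1$. We have $Z^k=\mathcal L(F^k+G^k+E)$ with $\E|E|^2\le C_kI\tau/R=C_k/T$. By Lemma \ref{white},
\begin{equation}\label{fresh}
Z^k\simeq F^k+G^k .
\end{equation}

\paragraph{Induction.}
Put $\theta_{-1}=0$ and $\delta_j=\theta_j-\theta_{j-1}\ge0$. If some $\delta_j$ is zero, all later ones are zero. We prove by induction on $k$ that
\begin{equation}\label{ind}
\hat\theta_j\to\theta_j\quad\text{and}\quad(e_i^j)^Te_i^l\to1/\theta_{\max(j,l)}\ \text{ on average},\qquad j,l\le k .
\end{equation}
For $k=0$ this follows from [A3], since $\sum_ty_{it}^2$ is $\|e_i^0\|^2$ times a chi-square variable with $T$ degrees of freedom.

Assume (\ref{ind}) for $k$. The vectors $\theta_je_i^j-\theta_{j-1}e_i^{j-1}$ also have Gram--Schmidt basis $f_i^j$, and their Gram matrix tends on average to $\mathrm{diag}(\delta_j)$. Hence, for $j\le k$,
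\[
\big\|\theta_je_i^j-\theta_{j-1}e_i^{j-1}-\sqrt{\delta_j}\,f_i^j\big\|^2\to0\quad\text{on average}.
\]
This is immediate if $\delta_j=0$. Otherwise $\delta_0,\dots,\delta_j$ are all positive, and it follows from the continuity of the Cholesky factorization. Summing over $j$ gives $|\sum_{j\le k}\sqrt{\delta_j}F^j-\theta_k(S-\hat S^k)|\to0$. Substituting this and (\ref{fresh}) in the pooling phase, we get
\[
Y^k\simeq\bar Y^k:=\sqrt{\theta_k+h}\;S+\frac{\sum_{j\le k}\sqrt{\delta_j}\,G^j+\sqrt h\,G'}{\sqrt{\theta_k+h}} .
\]
The last term is the noise matrix $\bar G^k$.

Let $\bar S^0=0$ and $\bar S^{j+1}=\M_{\theta_j+h}(\bar Y^j)/\sqrt{\theta_j+h}$. By Lemma \ref{den}(c), $|\hat S^j-\bar S^j|\to0$ for $j\le k+1$. By Lemmas \ref{den}(b) and \ref{avg}(b), all task inner products among $S,\bar S^1,\dots,\bar S^{k+1}$ converge on average to constants. These constants are the limits of the expected global inner products, since the matrices are bounded. By equivariance we may compute them under the orbit prior.

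Under that prior, $\bar Y^k$ is a sufficient statistic for $S$ given $\bar Y^0,\dots,\bar Y^k$. So $\bar S^{k+1}$ is the conditional mean of $S$ given all of them, and for $j\le k+1$,
\[
\E\ip{S-\bar S^j}{S-\bar S^{k+1}}=\E|S-\bar S^{k+1}|^2\to m(\theta_k+h).
\]
Thus $(e_i^j)^Te_i^{k+1}\to\sigma^2+m(\theta_k+h)=1/\theta_{k+1}$ on average. Also $|\hat S^{k+1}|^2\to m(0)-m(\theta_k+h)$, so $\hat\theta_{k+1}\to\theta_{k+1}$. This proves (\ref{ind}). Its case $j=l=k$ gives the limit of the risk. \qed

\section*{Appendix B - Proof of Theorem \ref{t2}}

\paragraph{Upper bound.}
Let $s_j,u_j$ be the singular values and left singular vectors of $Y^k$. By Lemmas \ref{se} and \ref{avg}, every bounded $g\in\F$ satisfies
\begin{equation}\label{ov}
\frac1R\sum_{j\le R}g(s_j)^2\,u_j^T\Omega u_j\to\int g(s(\theta_k\lambda))^2\lambda\,q(\theta_k\lambda)\,d\mu .
\end{equation}
The same lemmas show that the empirical law of $\max(s_j,s_+)$, $j\le R$, tends to the law of $s(\theta_k\lambda)$. By Lemma \ref{white},
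\[
\Rep(\hat W^{k+1})=|S|^2-\frac1R\sum_{j\le R}u_j^T\Omega u_j+o(1).
\]
Letting $g$ increase to $1$ on $(s_+,\infty)$ in (\ref{ov}) proves the bound in (a). The limit $A(\theta_k)\to A(\theta_*)$ holds because $q$ is continuous.

\paragraph{Lower bound.}
The idea is that a better representation would give a better predictor for one more task, contradicting Theorem \ref{t1}.

Let the covariances be known, and let the diagonal matrix $\Lambda$ hold the top $R$ eigenvalues of the given $\Omega$. Draw a uniformly random orthonormal $U\in\mathbb R^{B\times R}$. For $i\le I+1$ put $S_i=U\Lambda^{1/2}H_i/\sqrt n$, where the $H_i$ are independent standard Gaussian $R\times P$ matrices. Let $\Omega_0=U\Lambda U^T$. Since $R/n\to0$, we have $\E\|\Omega-\Omega_0\|_2\to0$. With either $I$ or $I+1$ tasks, this prior is a mixture of orbit priors with limiting spectrum $\mu$. Both problems have the same $\theta_*$, because $I\to\infty$.

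Let $\bar\Omega$ be the posterior mean of $\Omega_0$ given the first $I$ tasks. Let $\bar u_1,\dots,\bar u_R$ be its leading eigenvectors, and let $\omega_1\ge\dots\ge\omega_R$ be the expectations of its leading eigenvalues. By Ky Fan's inequality, every estimator satisfies
\begin{equation}\label{kf}
\E\Rep(\hat W)\ge r_0-\frac1R\sum_j\omega_j-o(1).
\end{equation}
By Helly's theorem, every subsequence has a further subsequence along which $\omega_{\lceil Rx\rceil}\to\omega(x)$ on $(0,1)$. Let $\lambda(x)$ be the nonincreasing function on $(0,1)$ with law $\mu$, and put $\omega_*(x)=\lambda(x)\,q(\theta_*\lambda(x))$. We show that $\omega=\omega_*$ almost everywhere. We use the strictly convex function $\psi(x)=x^2/(x+\beta)$, which satisfies $x-D_1(x)=\psi(xq(x))$.

\emph{Predicting one more task.} Regress the labels of task $I+1$ on the $RP$ entries of the rows $\bar u_j^TK_{I+1,t}$. These features are independent standard normals, independent of their coefficients. The coefficients are centered and uncorrelated, with variances $\omega_j/(RP)$. The rest of the label acts as uncorrelated white noise, whose variance tends to $\tilde\sigma^2=\sigma^2+r_0-\int\omega$.

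The error of the best linear estimator depends only on these second moments. By the Tse--Hanly formula \cite{th} for a Gaussian design with $RP/T\to\beta$, its expected test error tends to $1/\bar\theta$. Here $\bar\theta$ solves $\Xi(\bar\theta)=1$ for the increasing function
\[
\Xi(\theta)=\theta\tilde\sigma^2+\int_0^1\frac{\beta\theta\omega}{\theta\omega+\beta}=\theta(\sigma^2+r_0)-\int_0^1\psi(\theta\omega).
\]
Let each of the $I+1$ tasks play the role of the last one in turn. This gives an estimator whose expected risk tends to $1/\bar\theta-\sigma^2$. The orbit-prior bound in the proof of Theorem \ref{t1}(b), applied conditionally on the singular values, yields $\bar\theta\le\theta_*$. So $\Xi(\theta_*)\ge1=\sigma^2\theta_*+D(\theta_*)$, which says that
\begin{equation}\label{cvx}
\int_0^1\psi(\theta_*\omega)\le\int_0^1\psi(\theta_*\omega_*).
\end{equation}

\emph{Using the algorithm.} Take a bounded nondecreasing $g\in\F$. The matrix $\sum_{j\le R}g(s_j)^2u_ju_j^T$ is a function of the data. Its expected inner products with $\Omega_0$ and with $\bar\Omega$ are therefore equal. Von Neumann's trace inequality and (\ref{ov}) give
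\[
\int_0^1g(s(\theta_k\lambda))^2\,\lambda\,q(\theta_k\lambda)\le\int_0^1g(s(\theta_k\lambda))^2\,\omega .
\]
The function $\psi'(xq(x))$ is continuous, bounded and nondecreasing, and it vanishes for $x\le\sqrt{\alpha\beta}$. So it is a uniform limit of functions $g(s(x))^2$ of this kind. Letting $k\to\infty$, we obtain
\[
\int_0^1\psi'(\theta_*\omega_*)\,(\omega-\omega_*)\ge0 .
\]
Together with (\ref{cvx}) and the strict convexity of $\psi$, this forces $\omega=\omega_*$ almost everywhere.

By (\ref{kf}), $\liminf\E\Rep(\hat W)\ge r_0-\int\omega_*=A(\theta_*)$ under the prior. The loss is at most $|S|^2$, which is uniformly integrable. We may therefore restrict the prior to sets on which [A3] holds uniformly, and choose a deterministic sequence as in the proof of Theorem \ref{t1}(b). \qed

\end{document}
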